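# Sharp Thresholds for Fourier Attacks on Typical Databases under Unbounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier attack of Dwork and Yekhanin indexes an $n$-bit database by the group $\mathbb Z_2^k$, asks for its $n$ Fourier coefficients, and recovers all but $o(n)$ bits if every answer has noise $o(\sqrt n)$. We ask how many of these answers may be arbitrary. For the worst database, one such answer is fatal. For a typical database the outcome is governed by the prime factors of $n$.

Index the records by any abelian group of order $n=hN$, where $h$ is fixed and the least prime factor of $N$ tends to infinity, and ask for the $n$ complex Fourier coefficients. Our first result is that, with $o(\sqrt n)$ noise on the other answers, the threshold fraction of arbitrary answers for recovering all but $o(n)$ bits of almost every database is exactly $1/(2h)$. It is $1/2$ for prime $n$, whereas for $\mathbb Z_2^k$ no constant fraction can be tolerated. This attack takes exponential time. It rests on a noise-tolerant uncertainty principle for integer vectors.

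Our second result is an $O(n\log^2 n)$ time attack, again for almost every database. Over any abelian group it recovers all but $o(n)$ bits despite $o(n)$ arbitrary answers and $o(\sqrt n)$ noise. If the noise is below a small constant, it recovers every bit despite $cn/(\log n\log\log n)$ arbitrary answers. For $\mathbb Z_2^k$ both bounds on the number of arbitrary answers are optimal, the second up to the constant $c$.

## 1 Introduction

A curator who publishes statistics about sensitive records must distort them, or else the records can be computed from the statistics. Dinur and Nissim [8] made this precise. If a curator answers enough random subset-sum queries about an $n$-bit database with noise $o(\sqrt n)$, an adversary can recover all but $o(n)$ bits. Dwork, McSherry and Talwar [10] showed that it does not help the curator to answer a constant fraction of the queries with unbounded noise. We call such answers *wild*.

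Dwork and Yekhanin [11] gave two further attacks. The first identifies the records with the elements of $\mathbb Z_2^k$, asks one query per character, and inverts the Fourier transform. It is deterministic and fast, but needs every answer to be accurate. The second tolerates a $1/2-\epsilon$ fraction of wild answers, but uses different, random queries and needs the remaining noise to be smaller than the query coefficients.

In this paper we study the queries of the first attack under the noise of the second. There is good reason to expect failure. The characters form a basis, so the answers have no linear redundancy: any list of answers is the Fourier transform of something. An adversary can detect a lie only by using the fact that the records are bits. We show that for almost every database this fact can be enough to overcome nearly $n/2$ lies, and that whether it is enough depends on the order of the group.

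### 1.1 Results and Earlier Work

For random queries, the linear programming attack of [10] tolerates a wild fraction of about $0.239$, and an exponential time attack from the same paper tolerates $1/2-\epsilon$. De [7] and Kasiviswanathan, Rudelson and Smith [17] extended linear programming attacks to other redundant query families. List-decodable regression [16, 21] and the attack of Haitner et al. [13] deal with curators who are accurate on only a minority of polynomially many random queries. These arguments use the randomness or the redundancy of the queries, and the Fourier queries have neither.

Our first result determines the fraction of wild answers that the Fourier queries tolerate, when the other answers have noise $o(\sqrt n)$ and the adversary wants all but $o(n)$ bits of almost every database. Let the group have order $n=hN$, where $h$ is fixed and the least prime factor of $N$ tends to infinity. Then the threshold is $1/(2h)$, whatever the structure of the group. For a growing prime $p$ it is $1/2$ for $\mathbb Z_p$ and $\mathbb Z_p^k$, and $1/4$ for $\mathbb Z_{2p}$. If instead $n$ is eventually divisible by arbitrarily large fixed integers, as for $\mathbb Z_2^k$, the threshold is zero. Every sequence of growing groups has a subsequence of one of these two kinds.

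The main step is an uncertainty principle. For prime $n$, Tao [24] showed that a nonzero vector and its Fourier transform have at least $n+1$ nonzero entries between them. Levinson and Markel [18] showed that two exact Fourier coefficients determine a binary vector of prime length, and explored the effect of noise numerically. These algebraic statements concern exact zeros, and Tao's principle is known to break down under small perturbations [2]. The analytic principles of Donoho and Stark [9] and Iosevich and Mayeli [15] restrict the sparsity of the vector or the set of missing frequencies. We prove a statement that allows noise, dense vectors and arbitrary frequencies. For prime $n$, fixed $\epsilon>0$ and $E=o(\sqrt n)$, it says that *only $2^{o(n)}$ integer vectors of norm at most $\sqrt n$ have $\epsilon n$ Fourier coefficients of modulus at most $E$.* This is a finite relative of the theorem that a finitely valued stationary process with a spectral gap is periodic [5], with the gap replaced by an arbitrary set of frequencies. The proof bounds the determinants of translation-invariant lattices and then uses the reverse Minkowski method of Regev and Stephens-Davidowitz [22].

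Our second result is a fast attack for every abelian group. With a sufficiently small wild fraction $\gamma$ and noise $E$ elsewhere, it errs on
$$O(E^2)+n\exp\bigl(-\Omega(1/(\gamma\log(1/\gamma)))\bigr)$$
bits of almost every database, and runs in $O(n\log^2n)$ time. For $\mathbb Z_2^k$ and constant $\gamma$, an error of $n\exp(-O(1/\gamma))$ is unavoidable. For the same group, the largest number of wild answers that permits exact recovery of almost every database is $\Theta(n/(\log n\log\log n))$.

The closest earlier work here is that of McCoy and Tropp [19]. They recover a sign vector exactly from its coordinates in a *uniformly random* orthonormal basis when 1.8% of the coordinates are adversarial. Our lower bound shows that the analogous statement for the Walsh–Hadamard basis is false for every constant fraction.

Two limitations should be kept in mind.

**Almost Every Database.** The two constant databases differ in a single Fourier coefficient, so some databases must be excluded. Our attacks exclude a negligible fraction, and on every other database they succeed against every curator. An adversary who multiplies all its queries by one random sign vector obtains the same guarantee for every database, with all but negligible probability.

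**The First Attack Is Slow.** We reach the threshold $1/(2h)$ by exhaustive search. We do not know whether it can be reached in polynomial time.

## 2 Preliminaries

Let $G$ be an abelian group of order $n$, with character group $\widehat G$. For $z\in\mathbb C^G$ and $w\in\mathbb C^{\widehat G}$ put
$$\hat z(\chi)=\sum_{x\in G}z(x)\overline{\chi(x)},\qquad w^\vee(x)=\frac1n\sum_{\chi\in\widehat G}w(\chi)\chi(x).$$
These maps are inverse to each other, and $\|\hat z\|^2=n\|z\|^2$, where $\|\cdot\|$ is the Euclidean norm. A database is a vector $d\in\{\pm1\}^G$. The *Fourier queries* ask for the $n$ numbers $\hat d(\chi)$.

**Definition 1.** *A vector $y\in\mathbb C^{\widehat G}$ is a $(\gamma,E)$-transcript of $d$ if $|y(\chi)-\hat d(\chi)|\le E$ for all but at most $\gamma n$ characters.*

**Definition 2.** *An adversary recovers $d$ up to $t$ records from $(\gamma,E)$-transcripts if, given $\gamma$, $E$ and any $(\gamma,E)$-transcript of $d$, it outputs a database within Hamming distance $t$ of $d$.*

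Thus the curator may choose the wild answers with full knowledge of the database and the queries.

Suppose that an adversary recovers all but a negligible, that is $n^{-\omega(1)}$, fraction of databases up to $o(n)$ records. It can pick a uniform $\sigma\in\{\pm1\}^G$ and multiply every query coordinatewise by $\sigma$. The true answers are then the Fourier coefficients of the uniformly distributed database $\sigma d$. This gives blatant non-privacy in the sense of [8, 11], for every $d$, even if the curator knows $\sigma$.

For $G=\mathbb Z_2^k$ each query is a difference of two subset sums. If at most $\gamma n$ of these $2n$ sums are wild and the others have noise $E$, the adversary obtains a $(\gamma,O(E))$-transcript.

Logarithms are natural, and $c,C,c_1,C_1,\dots$ are positive absolute constants. Running time counts arithmetic operations.

## 3 Exhaustive Attack: $(1/(2h)-\epsilon)$ Fraction of Unbounded Noise, $n$ Queries

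This section proves the following theorem and a matching impossibility result.

**Theorem 1.** *There are constants $C,\Lambda_0$ with the following property. Let $G$ be an abelian group of order $n=hN$ with $N>1$, and suppose that every prime factor of $N$ is at least $\Lambda\ge\Lambda_0$. Put*
$$\alpha=\frac{8\log\log\Lambda}{\log\Lambda},\qquad \delta=\frac{C(\log\log\Lambda)^2}{\log\Lambda}.$$
*If $\gamma\le(1-\alpha)/(2h)$ and $E\le\sqrt{n/\Lambda}$, then a deterministic adversary running in time $2^{O(n)}$ recovers all but a $2^{-\delta n/2}$ fraction of databases up to $\delta n$ records from $(\gamma,E)$-transcripts.*

Taking $\Lambda$ to be the smaller of $n/E^2$ and the least prime factor of $N$ gives the asymptotic form.

**Corollary 1.** *Fix $h$ and $\gamma<1/(2h)$. Let $n=hN$, where the least prime factor of $N$ tends to infinity, and let $E=o(\sqrt n)$. Then all but a negligible fraction of databases can be recovered up to $o(n)$ records from $(\gamma,E)$-transcripts.*

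Each complex coefficient counts as one answer here. The next corollary, proved in Section 3.3, shows that real queries also reach $1/2$.

**Corollary 2.** *Fix $0<\epsilon<1/2$, let $M=\lceil1/\epsilon\rceil$, and let $n$ be a growing prime. Consider the at most $n$ real queries with coefficients*
$$x\mapsto\cos(2\pi ax/n+\pi j/M),\qquad 1\le a\le\lfloor n/M\rfloor,\quad 0\le j<M.$$
*Exhaustive search recovers all but a negligible fraction of databases up to $o(n)$ records whenever a $1/2+\epsilon$ fraction of the answers have noise at most $E=o(\sqrt n)$.*

The constant $1/(2h)$ cannot be increased.

**Theorem 2.** *Fix $h$, and let $G$ be any abelian group whose order $n$ is divisible by $h$. There is a curator that answers all but $\lceil n/(2h)\rceil$ Fourier queries exactly, such that on a uniformly random database every adversary errs on at least $2^{-h-1}n$ records with probability at least $1/2-o(1)$.*

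### 3.1 Lattice Preliminaries

A sublattice may have any rank, and its determinant is its covolume in its own span. We need to know that a lattice with no sublattice of small determinant has few short vectors. The main theorem of [22] says this with a loss of a factor $\log n$ in the radius. We cannot afford that loss, because $\Lambda$ may grow arbitrarily slowly. We therefore run the argument of [22] with a different input from convex geometry.

Let $\rho_s(L)=\sum_{v\in L}e^{-\pi\|v\|^2/s^2}$. Let $g_s$ be the probability measure with density proportional to $e^{-\pi\|v\|^2/s^2}$ on the span of $L$, and let $V(L)$ be the Voronoi cell of $L$ in that span. A lattice is *stable* if it has determinant one and all its sublattices have determinant at least one. We use the following facts from [22, Sections 2–4].

* **(L1)** $\rho_s(L)\,g_s(V(L))\le1$.
* **(L2)** The stable lattices of rank $m$ form a compact subset of the space of determinant-one lattices in $\mathbb R^m$, on which $g_s(V(L))$ is continuous. A lattice $L$ on the boundary of this subset has a sublattice $L'$ of rank strictly between $0$ and $m$ such that $L'$ and the projected lattice $L/L'$ are stable, and $g_s(V(L))\ge g_s(V(L'))\,g_s(V(L/L'))$.
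* **(L3)** If $L$ is a local minimum of $g_s(V(L))$ among determinant-one lattices, then $g_s(V(L))\ge g_s(AV(L))$ for every volume-preserving linear map $A$. (At such a minimum $V(L)$ is in isotropic Gaussian position, and this position maximizes Gaussian measure by a theorem of Bobkov [4].)
* **(L4)** If all sublattices of $L$ have determinant at least one, then $\rho_s(L)\le\prod_i\rho_s(L_i)$ for some stable lattices $L_i$ whose ranks sum to that of $L$. (They are the rescaled quotients of the canonical filtration.)

We also use Pisier's theorem on regular positions [20, Chapter 7]. Let $D$ be the Euclidean unit ball, and let $\mathcal N(P,Q)$ be the number of translates of $Q$ needed to cover $P$.

* **(P)** Every symmetric convex body in $\mathbb R^m$ has an invertible linear image $Q$ such that $\mathcal N(Q,tD)$ and $\mathcal N(D,tQ)$ are at most $\exp(C_0m/t)$ for all $t\ge C_0$.

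**Lemma 1.** *There are constants $C',\tau_0>0$ such that the following holds. If all sublattices of a lattice $L\subset\mathbb R^n$ have determinant at least one and $0<\tau\le\tau_0$, then $L$ has at most $\exp(C'\sqrt\tau\,n)$ points of norm at most $\tau\sqrt n$.*

*Proof.* Put $s=\tau^{3/4}$. We first show that every symmetric convex body in $\mathbb R^m$, $m\ge1$, has a linear image $Q'$ of volume one with
$$g_s(Q')\ge\exp(-C_2s^{2/3}m).\tag{1}$$
Take $Q$ from (P). The case $t=C_0$ gives $\operatorname{vol}Q\le(eC_0)^m\operatorname{vol}D\le(C_1/\sqrt m)^m$. Hence the dilate $Q'$ of $Q$ with volume one contains $(\sqrt m/C_1)Q$.

Now let $t=s^{-2/3}$, which exceeds $C_0$ if $\tau_0$ is small. By (P), the ball of radius $\sqrt m/(C_1t)$ is covered by $\exp(C_0m/t)$ translates of $Q'$. By Anderson's inequality [1], each translate has measure at most $g_s(Q')$. The mean of $\|v\|^2$ under $g_s$ is $ms^2/(2\pi)$, so by Markov's inequality the ball has measure at least $1-C_1^2s^2t^2$. Therefore
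$$g_s(Q')\ge(1-C_1^2s^{2/3})\exp(-C_0s^{2/3}m),$$
which gives (1) for small $\tau_0$.

Next we show by induction on $m$ that every stable lattice $L$ of rank $m$ satisfies $g_s(V(L))\ge\exp(-C_2s^{2/3}m)$. By (L2) it suffices to consider a stable lattice that minimizes the left side. If it is an interior point of the set of stable lattices, as it is for $m=1$, apply (L3) and (1). Otherwise apply the inequality in (L2) and the induction hypothesis.

For the lattice in the statement, (L1) and (L4) now give $\rho_s(L)\le\exp(C_2s^{2/3}n)$. The number of points to be counted is at most $e^{\pi\tau^2n/s^2}\rho_s(L)\le\exp((\pi+C_2)\sqrt\tau\,n)$. □

The next observation is standard in the theory of stable lattices [12].

**Lemma 2.** *Let a finite group act on a lattice by linear isometries. Then the minimum of $\det(L)^{1/\operatorname{rank}L}$ over nonzero sublattices $L$ is attained by an invariant sublattice.*

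*Proof.* Only finitely many sublattices have determinant below a given bound, so the minimum $\mu$ is attained. Suppose that $L_1$ and $L_2$ attain it. The inequality $\det(L_1+L_2)\det(L_1\cap L_2)\le\det L_1\det L_2$ (see [12]) gives $\det(L_1+L_2)\le\mu^{\operatorname{rank}(L_1+L_2)}$, so $L_1+L_2$ attains it too. Take the sum of all images of one minimizer. □

### 3.2 An Uncertainty Principle for Integer Vectors

An abelian group of order $n=hN$ has a subgroup $H$ of order $h$; fix one. The characters of $G$ with a given restriction $\psi\in\widehat H$ form a *slice*. There are $h$ slices, each of size $N$. When $h=1$ the only slice is $\widehat G$.

**Theorem 3.** *In the setting of Theorem 1, call $z\in\mathbb Z^G$ quiet if $\|z\|^2\le n$ and every slice contains at least $\alpha N$ characters with $|\hat z(\chi)|\le\sqrt{n/\Lambda}$. There are at most $2^{\delta n/2}$ quiet vectors.*

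The idea is to stretch $\mathbb Z^G$ along the characters at which $\hat z$ is small. This leaves $z$ short and keeps the translation symmetry of the lattice. By Lemmas 1 and 2, we then only have to show that the invariant sublattices have large determinant. Those that nearly fill a slice gain a large factor from the stretching. We show that the others have large determinant to begin with.

For $B\subseteq\widehat G$, let $b_\psi$ be the number of elements of $B$ in the slice $\psi$, and put
$$\Phi(B)=\sum_{\psi\in\widehat H}b_\psi\Bigl(1-\frac{b_\psi}N\Bigr).$$
For $u$ in the field $\mathbb Q(e^{2\pi i/n})$, let $\nu(u)$ be the geometric mean of the moduli of the Galois conjugates of $u$. The function $\nu$ is multiplicative, is invariant under complex conjugation, and equals $|u|$ for rational $u$. For a primitive root of unity $\zeta$ of prime order $p$ we have $\nu(1-\zeta)=p^{1/(p-1)}$.

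The proof of the next lemma chooses columns by the recursion that Cerlienco and Mureddu [6] use for multivariate interpolation.

**Lemma 3.** *Suppose that every prime factor of $N=[G:H]$ is at least $\Lambda\ge1$. For every $B\subseteq\widehat G$ there is $T\subseteq G$ with $|T|=|B|$ such that $\Delta=\det(\chi(t))_{\chi\in B,\,t\in T}$ satisfies*
$$0<\nu(\Delta)^2\le n^{|B|}\Lambda^{-\Phi(B)}.$$

*Proof.* We use induction on $N$; an empty determinant equals one. If $N=1$, then $\Phi(B)=0$. Characters are linearly independent, so some $T$ gives $\Delta\ne0$, and Hadamard's inequality bounds every conjugate of $\Delta$ by $n^{|B|/2}$.

If $N>1$, choose a subgroup $G'\supseteq H$ of prime index $p\ge\Lambda$ and an element $a\notin G'$. For $\xi\in\widehat{G'}$, let $k_\xi\le p$ be the number of characters in $B$ that restrict to $\xi$. For $0\le j<p$ put $B_j=\{\xi:k_\xi>j\}$. Let $T_j\subseteq G'$ and $\Delta_j$ be given by the induction hypothesis for $B_j$, and set
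$$T=\bigcup_{j=0}^{p-1}(T_j+ja).$$
The union is disjoint, and $|T|=\sum_j|B_j|=\sum_\xi k_\xi=|B|$.

Fix $\xi$, and let $y_0,\dots,y_{k_\xi-1}$ be the values at $a$ of its extensions in $B$. They are distinct $p$th roots of $\xi(pa)$. The row of the $i$th extension has the entry $\xi(t)y_i^j$ in column $t+ja$. Replace these rows by their divided differences at the nodes $y_0,\dots,y_i$, for $0\le i<k_\xi$. This triangular operation divides the determinant by $V_\xi=\prod_{i<i'}(y_{i'}-y_i)$. The new row $(\xi,i)$ has, in column $t+ja$, the entry $0$ if $j<i$ and the entry $\xi(t)$ if $j=i$. Grouping rows by $i$ and columns by $j$ gives a block triangular matrix, so
$$\Delta=\pm\prod_\xi V_\xi\prod_j\Delta_j\ne0.$$

Each factor of $V_\xi$ is a root of unity times $1-\zeta$, with $\zeta$ of order $p$. Writing $k=k_\xi$, we get
$$\nu(V_\xi)^2=p^{k(k-1)/(p-1)}\le p^{k^2/p}\le p^k\Lambda^{-k(1-k/p)}.$$
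Also $\nu(\Delta_j)^2\le(n/p)^{|B_j|}\Lambda^{-\Phi(B_j)}$, where $\Phi(B_j)$ is computed in $G'$. It remains to show that
$$\sum_\xi k_\xi\Bigl(1-\frac{k_\xi}p\Bigr)+\sum_j\Phi(B_j)\ge\Phi(B).\tag{2}$$

We check (2) one slice at a time. For a given $\psi$, consider the $(N/p)\times p$ zero-one matrix with entries $\mathbf 1[k_\xi>j]$, where $\xi$ ranges over the slice $\psi$ of $\widehat{G'}$. Its row sums are the $k_\xi$, and its total is $b=b_\psi$. Call its column sums $c_j$. The contribution of $\psi$ to the left side of (2), minus its contribution to the right side, is
$$b-\frac1p\sum_\xi k_\xi^2-\frac pN\sum_jc_j^2+\frac{b^2}N=\sum_{\xi,j}\Bigl(\mathbf 1[k_\xi>j]-\frac{k_\xi}p-\frac{pc_j}N+\frac bN\Bigr)^2\ge0.\qquad\square$$

The complex span of a translation-invariant sublattice $L\subseteq\mathbb Z^G$ is spanned by a set of $\operatorname{rank}L$ characters. We call this set the *spectrum* of $L$.

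**Lemma 4.** *Under the hypothesis of Lemma 3, a translation-invariant sublattice $L\subseteq\mathbb Z^G$ with spectrum $B$ satisfies $\det(L)^2\ge\Lambda^{\Phi(B)}$.*

*Proof.* Let the columns of an integer matrix $U$ be a basis of $L$. The orthogonal projection onto the span of $L$ is $U(U^{\mathsf T}U)^{-1}U^{\mathsf T}$. Its $(x,x')$ entry is also $n^{-1}\sum_{\chi\in B}\chi(x)\overline{\chi(x')}$. Take $T$ and $\Delta$ from Lemma 3, and compute the principal minor on $T$ in both ways:
$$\frac{\det(U_T)^2}{\det(L)^2}=\frac{|\Delta|^2}{n^{|B|}}.$$
Here $U_T$ consists of the rows of $U$ indexed by $T$. The left side is rational, so $|\Delta|^2=\nu(\Delta\overline\Delta)=\nu(\Delta)^2$. The right side is nonzero, so $\det(U_T)^2\ge1$. Hence $\det(L)^2\ge n^{|B|}/\nu(\Delta)^2\ge\Lambda^{\Phi(B)}$. □

*Proof of Theorem 3.* For a quiet vector $z$ there is a set $S$, with exactly $\lceil\alpha N\rceil$ characters in each slice, on which $|\hat z|\le\sqrt{n/\Lambda}$. Since $\alpha N\ge\alpha\Lambda\ge1$, the number of possible sets $S$ is
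$$\binom N{\lceil\alpha N\rceil}^h\le(e/\alpha)^{2\alpha n}.\tag{3}$$
Fix $S$, and let $S^*$ consist of $S$ and the conjugates of its elements. Since $z$ is real, the bound on $|\hat z|$ holds on all of $S^*$.

Let $A$ multiply the Fourier coefficients in $S^*$ by $\sqrt\Lambda$ and leave the others unchanged. It is an invertible map of $\mathbb R^G$ that commutes with translations. By Parseval's identity,
$$\|Az\|^2\le\|z\|^2+|S^*|\le2n.$$

Every invariant sublattice of $A\mathbb Z^G$ has the form $AL$, with $L\subseteq\mathbb Z^G$ invariant. If $B$ is the spectrum of $L$, then Lemma 4 gives
$$\det(AL)^2=\Lambda^{|B\cap S^*|}\det(L)^2\ge\Lambda^{|B\cap S|+\Phi(B)}.$$
Each slice contributes at least $\alpha b_\psi/2$ to the last exponent. Indeed, if $b_\psi\le(1-\alpha/2)N$, then its term in $\Phi(B)$ is this large. Otherwise $B$ and $S$ share at least $\alpha N/2$ characters of the slice. Therefore
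$$\det(AL)^{1/|B|}\ge\Lambda^{\alpha/4}=\log^2\Lambda.$$

By Lemma 2, all sublattices of $(\log\Lambda)^{-2}A\mathbb Z^G$ have determinant at least one. Lemma 1 with $\tau=\sqrt2/\log^2\Lambda$ shows that at most $\exp(O(n/\log\Lambda))$ quiet vectors belong to the set $S$. Multiplying by (3) gives $\exp(O(n(\log\log\Lambda)^2/\log\Lambda))$, which is at most $2^{\delta n/2}$ for a suitable $C$. □

### 3.3 The Attack

*Proof of Theorem 1.* Given $y$, the adversary goes through all databases and outputs the first $d'$ of which $y$ is a $(\gamma,E)$-transcript.

Put $z=(d-d')/2\in\{0,\pm1\}^G$. We have $|\hat z|\le E$ outside a set of at most $2\gamma n\le(1-\alpha)N$ characters, so $z$ is quiet. The support of $z$ is the set of wrong records, and $z$ agrees with $d$ on it.

A fixed vector with more than $\delta n$ nonzero entries agrees on its support with at most a $2^{-\delta n}$ fraction of databases. By Theorem 3, at most a $2^{-\delta n/2}$ fraction of databases agree in this way with some quiet vector. On every other database the adversary errs on at most $\delta n$ records, whatever the transcript. □

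*Proof of Corollary 2.* The adversary again outputs any consistent $d'$. Put $z=(d-d')/2$ and $m=\lfloor n/M\rfloor$. At least $2\epsilon Mm$ queries have a value of modulus at most $E$ on $z$. If $t$ frequencies $a$ have at least two such queries, then $tM+m\ge2\epsilon Mm$, so $t\ge\epsilon m$.

The value of the query $(a,j)$ on $z$ is $\operatorname{Re}(e^{-\pi ij/M}\hat z(a))$. Two such values of modulus at most $E$ force $|\hat z(a)|\le2E/\sin(\pi/M)\le ME$. Hence for large $n$ the vector $z$ is quiet, with $h=1$ and $\Lambda=\min\{n,n/(ME)^2\}\to\infty$. Conclude as above. □

*Proof of Theorem 2.* Let $H$ be a subgroup of order $h$. Obtain $d^*$ from $d$ by changing the sign on every coset of $H$ on which $d$ is constant. The map $d\mapsto d^*$ is an involution. Since $d-d^*$ is constant on cosets, its Fourier transform is supported on the $n/h$ characters that are trivial on $H$.

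Split these characters into two fixed parts of size at most $\lceil n/(2h)\rceil$. The curator answers the first part according to the lexicographically smaller of $d$ and $d^*$, and all other queries according to the larger. The transcript is the same for $d$ and $d^*$, and for each of them it has at most $\lceil n/(2h)\rceil$ wrong answers.

The cosets are constant independently with probability $2^{1-h}$. So with probability $1-o(1)$ the distance between $d$ and $d^*$ is at least $2^{-h}n$. Given the pair $\{d,d^*\}$, both members are equally likely, and any output is at least half of this distance from one of them. □

### 3.4 Summary of the First Result

Given a sequence of abelian groups with $n\to\infty$, pass to a subsequence along which the exponent of each prime in $n$ converges, possibly to infinity. If the limits define an integer $h$, then Corollary 1 and Theorem 2 put the threshold at $1/(2h)$. Otherwise Theorem 2 applies with arbitrarily large $h$, and the threshold is zero. Thus small subgroups are the only obstacle to tolerating nearly half of the answers being wild.

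The condition $E=o(\sqrt n)$ is also needed. A curator can replace any $\lfloor\gamma E^2\rfloor$ records by zero and answer exactly for the resulting vector. By Parseval's identity this is a $(\gamma,E)$-transcript, and it does not depend on those records.

## 4 Clipping Attack: Small Fraction of Unbounded Noise, $n$ Queries, $O(n\log^2n)$ Running Time

We now give an efficient attack that works over every abelian group, including $\mathbb Z_2^k$.

**Theorem 4.** *There are constants $c,\gamma_0>0$ such that the following holds for every abelian group of order $n$, every $0<\gamma\le\gamma_0$ and every $E\ge0$. There is a deterministic adversary running in $O(n\log^2n)$ time that, for all but an $n^{-\Omega(\log\log n)}$ fraction of databases and for every $(\gamma,E)$-transcript, errs on fewer than*
$$\max\Bigl\{1,\ 10^4E^2,\ n\exp\Bigl(-\frac c{\gamma\log(1/\gamma)}\Bigr)\Bigr\}$$
*records.*

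**Corollary 3.** *For all but a negligible fraction of databases, this adversary errs on $o(n)$ records if $\gamma=o(1)$ and $E=o(\sqrt n)$. It errs on none if $E\le1/100$ and $\gamma\le c'/(\log n\log\log n)$, for a suitable constant $c'$.*

For $\mathbb Z_2^k$ and constant $\gamma\le1/2$, apply Theorem 2 with the power of two $h\in[1/(2\gamma),1/\gamma)$. It shows that an error of $2^{-1/\gamma-1}n$ records cannot be avoided, so the condition $\gamma=o(1)$ is necessary. The condition on $\gamma$ for exact recovery is necessary as well.

**Theorem 5.** *For $G=\mathbb Z_2^k$ there is a curator that answers all but $O(n/(\log n\log\log n))$ Fourier queries exactly, such that every adversary recovers a uniformly random database exactly with probability at most $1/2+o(1)$.*

### 4.1 Large Fourier Coefficients

The adversary keeps an estimate $f\in[-1,1]^G$ and corrects it using the residual $y-\hat f$. As is usual in robust estimation, it clips the residual to limit the influence of wild answers. Clipping also removes part of the true error $z=d-f$. However, $z$ has the signs of $d$, and we show that for most $d$ such a vector cannot have nearly all its weight in a few large Fourier coefficients. The proof uses Maurey's sampling method, which was applied to Fourier matrices in [23]; see also [14].

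Let $\operatorname{clip}_\tau$ be the nearest-point map from $\mathbb C$ onto the disc of radius $\tau$, applied coordinatewise. Both $\operatorname{clip}_\tau$ and $\mathrm{id}-\operatorname{clip}_\tau$ are 1-Lipschitz. For $z\in\mathbb R^G$ define the real vector
$$P_\tau(z)=(\hat z-\operatorname{clip}_\tau\hat z)^\vee.$$
Call $z\in[-2,2]^G$ *$(d,R)$-admissible* if $z(x)d(x)\ge0$ for all $x$, $\|z\|\le R$ and $\|z\|_1\le10R^2$.

**Lemma 5.** *There are constants $K_0,c_1,c_2$ with the following property. Let $K\ge K_0$ and $n\exp(-c_1K^2/\log K)\le R^2\le n$. Then, for all but an $\exp(-c_2\max\{R^2,K^2\})$ fraction of databases $d$, every $(d,R)$-admissible $z$ satisfies $\|P_{KR}(z)\|\le0.88R$.*

*Proof.* Put $\tau=KR$ and $\ell=10R^2$. If $R\le K/10$, then $|\hat z|\le\ell\le\tau$ and $P_\tau(z)=0$. So assume $R>K/10$. It then suffices to bound the exceptional fraction by $\exp(-\Omega(R^2))$.

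*A small family.* Let $m=\lceil C_3R^2\log K/K^2\rceil$ with $C_3=4\cdot10^7$. For large $K_0$ we have
$$R^2/K^2\le m\le2C_3R^2\log K/K^2\le n.$$
Let $W$ be the set of vectors $(\ell/m)(X_1+\dots+X_m)$, where each $X_i$ is zero or a signed standard basis vector. Then $|W|\le\binom{2n+m}m\le(9K^2n/R^2)^m$. For large $K_0$ and small $c_1$ this gives
$$\log|W|\le2C_3R^2\Bigl(\frac{\log K\,\log(9K^2)}{K^2}+c_1\Bigr)\le10^{-8}R^2.\tag{4}$$

*Approximation.* We claim that for every admissible $z$ some $w\in W$ satisfies
$$\|P_\tau(z)-P_\tau(w)\|\le0.01R.\tag{5}$$
Since $\|z\|_1\le\ell$, we can draw the $X_i$ independently with mean $z/\ell$. Put $\beta^2=4\ell^2/m\le\tau^2/(10^5\log K)$. For a fixed $\chi$, the variable $Z=|\hat w(\chi)-\hat z(\chi)|$ has $\mathbb E Z^2\le\beta^2/4$. Hoeffding's inequality for the real and imaginary parts gives $\Pr[Z>t]\le4e^{-t^2/\beta^2}$.

At most $4n/K^2$ characters have $|\hat z(\chi)|>\tau/2$. At these, the Fourier coefficients of $P_\tau(z)$ and $P_\tau(w)$ differ by at most $Z$. At the others they differ by at most $(Z-\tau/2)_+$, and
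$$\mathbb E(Z-\tau/2)_+^2\le\int_0^\infty8t\,e^{-(t+\tau/2)^2/\beta^2}\,dt\le4\beta^2e^{-\tau^2/(4\beta^2)}\le4\beta^2/K^2.$$
By Parseval's identity, $\mathbb E\|P_\tau(z)-P_\tau(w)\|^2\le5\beta^2/K^2\le10^{-4}R^2$. This proves (5).

*Typical databases.* Fix $v=P_\tau(w)$ with $w\in W$ and $\|v\|\le1.01R$. For uniform $d$, let $Y_v$ be the sum of $v(x)^2$ over those $x$ with $|v(x)|\le100$ and $v(x)d(x)>0$. Its mean is at most $\|v\|^2/2$, and the squared ranges of its independent terms sum to at most $10^4\|v\|^2$. Hoeffding's inequality gives
$$\Pr[Y_v>0.53R^2]\le\exp(-2\cdot10^{-8}R^2).$$
By (4), all but an $\exp(-10^{-8}R^2)$ fraction of databases have $Y_v\le0.53R^2$ for all these $v$ at once.

*Conclusion.* Take such a database and an admissible $z$. Let $u=P_\tau(z)$, and let $v=P_\tau(w)$ be given by (5). Each $\hat u(\chi)$ is $\hat z(\chi)$ times a number in $[0,1]$. Hence $\|u\|^2\le\langle u,z\rangle$ and $\|u\|\le R$, and so $\|v\|\le1.01R$.

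In $\langle v,z\rangle$, the coordinates with $|v(x)|>100$ contribute at most $2\|v\|^2/100\le0.03R^2$. Among the others, only those with $v(x)d(x)>0$ can contribute positively, and they contribute at most $\sqrt{Y_v}\,R\le0.73R^2$. Therefore
$$\|u\|^2\le\langle v,z\rangle+0.01R^2\le0.77R^2<(0.88R)^2.\qquad\square$$

### 4.2 The Attack

*Proof of Theorem 4.* Put $K=1/(200\sqrt\gamma)$, which is at least $K_0$ if $\gamma_0$ is small, and let
$$R_*^2=\max\{1,\ 10^4E^2,\ n\exp(-c_1K^2/\log K)\}.$$
For a suitable $c$, this is at most the bound in the theorem. Let $\varphi(t)=t$ for $|t|\le0.9$, and $\varphi(t)=\operatorname{sign}t$ otherwise. The adversary proceeds as follows.

- It sets $f=0$ and $R=\sqrt n$.
- While $R\ge R_*$, it computes $\tilde f=f+\operatorname{Re}\,(\operatorname{clip}_{KR}(y-\hat f))^\vee$, replaces $f$ by $\varphi(\tilde f)$ coordinatewise, and replaces $R$ by $0.95R$.
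- It outputs the signs of $f$, breaking ties arbitrarily.

There are $O(\log n)$ rounds with two fast Fourier transforms each, so the running time is $O(n\log^2n)$.

The values taken by $R$ do not depend on $d$ or $y$. In every round, $\max\{R^2,K^2\}=\Omega(\log n\log\log n)$. Indeed, if $c_1K^2/\log K\le\frac12\log n$, then $R^2\ge\sqrt n$. Otherwise $K^2=\Omega(\log n\log K)$, and hence also $\log K=\Omega(\log\log n)$. So, outside an $n^{-\Omega(\log\log n)}$ fraction of databases, the conclusion of Lemma 5 holds in every round. Fix a database for which it does.

We show by induction that $z=d-f$ is always $(d,R)$-admissible. This is clear at the start. In a round we have
$$d-\tilde f=P_{KR}(z)-\operatorname{Re}\,\bigl(\operatorname{clip}_{KR}(y-\hat f)-\operatorname{clip}_{KR}\hat z\bigr)^\vee.$$
The two clipped vectors differ by at most $E$ at accurate answers and by at most $2KR$ at wild ones. Lemma 5 and Parseval's identity give
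$$\|d-\tilde f\|\le0.88R+E+2\sqrt\gamma\,KR\le0.9R.$$

For $b\in\{\pm1\}$ and real $t$ we have $|b-\varphi(t)|\le\frac{20}{19}|b-t|$. So the new error has norm at most $0.95R$. Each of its nonzero entries has the sign of the corresponding record and modulus between $0.1$ and $2$. Its $\ell_1$ norm is therefore at most ten times its squared norm, and it is $(d,0.95R)$-admissible.

At the end, $\|z\|<R_*$. Every wrong record has $|z(x)|\ge1$, so there are fewer than $R_*^2$ of them. □

We turn to the lower bound. Its second moment calculation is similar to the one used for subsampled Hadamard matrices in [3].

*Proof of Theorem 5.* Let $j$ be the largest integer with $2^j\le(j+1)k/4$. For large $k$ we have $2^j=\Theta(k\log k)$ and $j\le k/4$. Call an affine subspace of dimension $j$ a *flat*. Let $X(d)$ be the number of flats on which $d$ is constant, and let $\mu=\mathbb EX$.

Disjoint flats are constant independently. If two flats meet in dimension $i$, the probability that both are constant is at most $2^{2^i}$ times the product of their separate probabilities.

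A fixed flat contains at most $2^{j(i+1)}$ affinely independent $(i+1)$-tuples. A random flat contains a given such tuple with probability at most $2^{(j-k)(i+1)}$. So two random flats meet in dimension $i$ with probability at most $2^{-(i+1)k/2}$. Since $2^i/(i+1)$ is nondecreasing, we also have $2^i\le(i+1)k/4$ for all $i\le j$. Therefore
$$\frac{\operatorname{Var}X}{\mu^2}\le\sum_{i=0}^j2^{2^i-(i+1)k/2}\le\sum_{i\ge0}2^{-(i+1)k/4}=o(1).$$
By Chebyshev's inequality, there is $\eta=o(1)$ such that all but $o(2^n)$ databases have $X(d)\ge(1-\eta)\mu$.

Join two databases by an edge if one is obtained from the other by changing the sign on a flat where it is constant. The degree of $d$ is $X(d)$, so there are $2^{n-1}\mu$ edges. The curator picks a random edge at $d$ and answers all queries according to its lexicographically smaller end. If there is no edge, it answers truthfully. The indicator of a flat has $n/2^j$ nonzero Fourier coefficients, so at most $n/2^j=O(n/(\log n\log\log n))$ answers are wrong.

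The transcript depends only on the edge. Hence the adversary's probabilities of success at the two ends of an edge sum to at most one. Its total probability of success is at most
$$o(1)+2^{-n}\,\frac{2^{n-1}\mu}{(1-\eta)\mu}=\frac12+o(1).\qquad\square$$

### 4.3 Summary of the Second Result

Alternating the inverse Fourier transform with clipping and rounding makes the Fourier attack robust to wild answers on almost every database, at the cost of a factor $\log n$ in time. For $\mathbb Z_2^k$, unlimited computation would not widen the range $\gamma=o(1)$ for recovering all but $o(n)$ bits, and would widen the range for exact recovery by at most a constant factor. For groups of prime order a gap remains between the $o(n)$ wild answers that we handle efficiently and the $(1/2-\epsilon)n$ that Theorem 1 allows.
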